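# Sharp distance estimates between the $\varphi$-divergence and Euclidean proximal point methods for monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the interior proximal point method with $\varphi$-divergence, for monotone equilibrium problems on a polyhedron, with the Euclidean proximal point method in the norm of the constraint matrix. Both start at the same point and use the same constant step $\tau$. For the logarithmic-quadratic and entropic kernels, the worst-case distance between the $k$-th iterates, in units of the first Euclidean step, has exact order $k^{1/2}$ for monotone problems and $k^{1/4}$ for convex minimization. For Lipschitz variational inequalities on a bounded time interval it has exact order $\log k$. As $\tau\to0$ the interior iterates approach the projected Euclidean flow. For convex minimization with these kernels the sharp error is $\tau^{3/4}$, against $\tau$ for the Euclidean method. For a smooth kernel $h$, the two sequences stay within a fixed multiple of the first step, for all $k$ and all monotone problems, if and only if $h'''(1)=0$.

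**Keywords** Equilibrium problem · interior proximal point method · $\varphi$-divergence · projected flow · error estimate.

## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $n$ without zero rows, and suppose that the polyhedron $C=\{x\in\mathbb R^n: Ax\le b\}$ has interior points. We write $\langle x,y\rangle_A=\langle Ax,Ay\rangle$ and $\|x\|_A=\|Ax\|$. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem is

$$EP(f,C)\qquad \text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C. \tag{1}$$

Its solution set is $S(f,C)$. Convex minimization and variational inequalities are special cases [8].

The proximal point method for (1), studied by Moudafi [19] and by Iusem and Sosa [17], computes $z^{k+1}\in C$ from

$$\tau f(z^{k+1},y)+\langle z^{k+1}-z^k,\,y-z^{k+1}\rangle_A\ge0\quad\forall y\in C. \tag{2}$$

These iterates may lie on the boundary. Auslender, Teboulle and Ben-Tiba [4,5] avoided this with distances $D_\varphi$ generated by $\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2$, where $h$ is a barrier kernel and $\nu>\mu>0$; see also [10,24]. In [21], Oliveira, Santos, Silva and Brito apply these distances to (1), computing $x^{k+1}\in\operatorname{int}C$ from

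$$f(x^{k+1},y)+\lambda\langle\nabla_1D_\varphi(x^{k+1},x^k),\,y-x^{k+1}\rangle\ge0\quad\forall y\in C. \tag{3}$$

They prove convergence to a solution for bounded parameters, and present interiority as the advantage of (3) over Euclidean regularization.

In this work we ask what interiority costs: how far can (3) move away from (2)? We take $f$ monotone, $\lambda$ constant, $x^0=z^0$, and the matching step $\tau=1/((\nu+\mu)\lambda)$. For $h$ of class $C^5$ near $1$, the worst-case order of $\|x^k-z^k\|_A/\|z^1-z^0\|_A$ is as follows.

| Problem | $h'''(1)\neq0$ | $h'''(1)=0$ |
|---|---|---|
| monotone equilibrium problem | $k^{1/2}$ | bounded |
| convex minimization | $k^{1/4}$ | bounded |
| monotone $\ell$-Lipschitz variational inequality, $k\tau\ell\le1$ | $\log k$ | bounded |

Both kernels given as examples in [21] have $h'''(1)\ne0$. The upper bounds in the first two rows do not depend on the dimension, on $A$, or on the distance from $x^0$ to the boundary. Their growth rates are attained in $\mathbb R^4$, by problems that depend on $k$. We also find the exponents for kernels that lie between the two columns.

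For (2), the passage to continuous time is well understood. The error is $O(\tau^{1/2})$ for monotone operators [12] and $O(\tau)$ for subdifferentials [2,20,23]. Bregman distances and first-order divergences lead instead to barrier flows that stay in the interior [1,3]. Bolte and Teboulle [9] build interior differential equations from general proximal distances, and Polyak [22] reads second-order steps as quadratic steps with variable weights. We know of no earlier estimate of the distance from (3) to (2), or to a flow. Our results show that (3) has the same limit flow as (2), which may run along the boundary. They also show that, for the usual kernels, the optimal order $1$ for subdifferentials drops to exactly $3/4$.

Section 2 collects notation and known results. Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 2 Preliminaries

**Definition 1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. It is *potential* if $f(x,y)=g(y)-g(x)$ for a convex lower semicontinuous $g:C\to\mathbb R$.

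As in [21], a *kernel* is a closed proper strictly convex function $h$, of class $C^2$ on $\operatorname{int}\operatorname{dom}h=(0,\infty)$, with $h(1)=0$, $h'(0^+)=-\infty$ and

$$1-1/t\le h'(t)\le t-1\qquad(t>0).$$

Fix $\nu>\mu>0$ and put $\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2$ and $l(x)=b-Ax$. For $x,y\in\operatorname{int}C$,

$$D_\varphi(x,y)=\sum_{i=1}^m l_i(y)^2\,\varphi\big(l_i(x)/l_i(y)\big).$$

We measure the departure of $h$ from a quadratic by $\omega(t)=t-1-h'(t)$. Then

$$0\le\omega(t)\le (t-1)^2/t,\qquad \varphi'(t)=(\nu+\mu)(t-1)-\mu\,\omega(t). \tag{4}$$

**Definition 2** Let $p\ge2$. The kernel satisfies $(U_p)$ if $\omega(t)=O(|t-1|^p)$ as $t\to1$. It satisfies $(L_p)$ if $\omega(t)\ge a|t-1|^p$ near $1$ for some $a>0$.

*Remark 1* Every kernel satisfies $(U_2)$. The logarithmic kernel $t-\ln t-1$ and the entropic kernel $t\ln t-t+1$ satisfy $(L_2)$. For each $p\ge2$, the choice

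$$\omega(t)=\frac{|t-1|^p}{t\max\{1,t\}^{p-2}}$$

defines a kernel, since $\omega'<1$, and this kernel satisfies both $(U_p)$ and $(L_p)$. Kernels that are exactly quadratic near $1$, an idea familiar from multiplier methods [7], satisfy every $(U_p)$.

The following assumptions hold throughout.

A1 $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.

A2 $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

A3 $f$ is monotone.

Potential bifunctions satisfy all three. For $x\in C$ define

$$T(x)=\{v: f(x,y)\ge\langle v,y-x\rangle_A\ \ \forall y\in C\},$$

and let $T(x)=\emptyset$ outside $C$.

**Theorem 1** *The operator $T$ is maximal monotone for $\langle\cdot,\cdot\rangle_A$, and its domain contains $\operatorname{int}C$. Problem (2) has the unique solution $(I+\tau T)^{-1}z^k$. If $x^k\in\operatorname{int}C$, then (3) has a unique solution in $\operatorname{int}C$.*

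*Proof* By A3, $T$ is monotone. Problem (2) is solvable for every $z^k\in\mathbb R^n$ [8,11], so $T$ is maximal by Minty's theorem. By A2, $T(x)\ne\emptyset$ on $\operatorname{int}C$.

Since $\varphi'(0^+)=-\infty$, the subdifferential of the closure of $D_\varphi(\cdot,x^k)$ equals $\nabla_1D_\varphi(\cdot,x^k)$ on $\operatorname{int}C$ and is empty elsewhere. By Rockafellar's sum theorem [6], $A^{\top}A\,T+\lambda\nabla_1D_\varphi(\cdot,x^k)$ is maximal monotone. It is also strongly monotone, so it has exactly one zero. ∎

For $x^0\in\operatorname{int}C$, let $G=\min\{\|v\|_A:v\in T(x^0)\}$. The *projected flow* $u$ is the Lipschitz solution of $\dot u\in-T(u)$, $u(0)=x^0$. We shall use these known facts.

**Lemma 1**

(i) *If $z^0=x^0$, then $\|z^1-z^0\|_A\le\tau G$ and $\|z^k-u(k\tau)\|_A\le2\sqrt k\,\tau G$* [12]. *If $f$ is potential, then $\|z^k-u(k\tau)\|_A\le\tau G$* [2, Theorem 4.0.7].

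(ii) *For $\beta\in\ell^2(\mathbb Z)$ put $\beta^*_k=\sup_{M\ge0}(2M+1)^{-1}\sum_{|j-k|\le M}|\beta_j|$. Then $\|\beta^*\|_2\le K\|\beta\|_2$ with an absolute constant $K$* [16].

(iii) *For a finite family of orthogonal projectors in a Euclidean space there is $K_0$ with the following property. If each $v^{j+1}$ is the image of $v^j$ under some member of the family, then $\sum_j\|v^{j+1}-v^j\|\le K_0\|v^0\|$* [15].

(iv) *In a Euclidean space, a nonempty finite monotone set of pairs has a maximal monotone extension with full domain and bounded range. This is the Debrunner–Flor theorem* [6, Chapter 21] *applied to the inverse relation.*

From now on $K$ and $c$ are positive constants that may change from line to line. Except in Theorem 4, they depend only on $\mu,\nu,h$ and $p$.

## 3 The algorithm and its error analysis

We run the two methods side by side.

**Algorithm 1**

1. Choose $x^0\in\operatorname{int}C$ and $\lambda>0$. Put $z^0=x^0$ and $\tau=1/((\nu+\mu)\lambda)$.
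2. For $k=0,1,\dots$, obtain $x^{k+1}$ from (3) and $z^{k+1}$ from (2).

Lemmas 2–4 and Theorem 2 allow an arbitrary $z^0\in C$. Write

$$s^k=l(x^k),\quad r^k=l(z^k),\quad d^k=s^{k+1}-s^k,\quad\delta^k=r^{k+1}-r^k,\quad\varepsilon^k=s^k-r^k .$$

Thus $\|\varepsilon^k\|=\|x^k-z^k\|_A$. Put

$$E_k=\|\delta^k\|^2,\qquad\Delta=\|z^1-z^0\|_A,\qquad\kappa=\frac{\mu}{\nu+\mu}<\frac12,\qquad e_i^k=\kappa\, s_i^k\,\omega(s_i^{k+1}/s_i^k).$$

By (4), the two steps state that, for all $y\in C$,

$$\tau f(x^{k+1},y)+\langle d^k-e^k,\,l(y)-s^{k+1}\rangle\ge0, \tag{5}$$

$$\tau f(z^{k+1},y)+\langle \delta^k,\,l(y)-r^{k+1}\rangle\ge0. \tag{6}$$

Under $(U_p)$ we have $\omega(t)\le K|t-1|^p/t^{p-1}$ for all $t>0$. Indeed, away from $1$ this follows from (4), because $|t-1|/t$ is bounded below there. Hence

$$0\le e_i^k\le\min\left\{\kappa\frac{(d_i^k)^2}{s_i^{k+1}},\ K\frac{|d_i^k|^p}{(s_i^{k+1})^{p-1}}\right\}. \tag{7}$$

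When $\delta_i^k\neq0$, define

$$\rho_i^k=\max\{1,\ r_i^{k+1}/|\delta_i^k|\}.$$

This is the distance from the Euclidean iterate to the $i$-th constraint, counted in steps. Sums involving $\rho_i^k$ omit the terms with $\delta_i^k=0$.

The first lemma controls the error through the Euclidean sequence alone. It is a two-sequence version of the basic inequality of [4,5], recalled in [21, Lemma 2(iv)].

**Lemma 2** *For all $k$,*

$$\langle\varepsilon^{k+1}-\varepsilon^k-e^k,\ \varepsilon^{k+1}\rangle\le0. \tag{8}$$

*Under $(U_p)$,*

$$\|\varepsilon^{k+1}\|^2-\|\varepsilon^k\|^2\le K\sum_i(\delta_i^k)^2(\rho_i^k)^{2-p}\min\left\{1,\frac{|\varepsilon_i^{k+1}|}{r_i^{k+1}}\right\}, \tag{9}$$

*where the minimum is $1$ if $r_i^{k+1}=0$.*

*Proof* Take $y=z^{k+1}$ in (5) and $y=x^{k+1}$ in (6). Adding and using A3 gives (8). Since $\varepsilon^{k+1}-\varepsilon^k=d^k-\delta^k$, it follows that

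$$\|\varepsilon^{k+1}\|^2-\|\varepsilon^k\|^2\le\sum_i\big[2e_i^k\varepsilon_i^{k+1}-(d_i^k-\delta_i^k)^2\big].$$

Fix $i$ and drop the indices, writing $s=s_i^{k+1}$, $r=r_i^{k+1}$ and $\varepsilon=s-r$. If $\varepsilon\le0$, the bracket is nonpositive. Otherwise $0<\varepsilon\le s$, and (7) gives $2e\varepsilon\le2\kappa d^2$. So the bracket is also nonpositive when $|\delta|\le(1-\sqrt{2\kappa})|d|$.

In the remaining case $\delta\ne0$, $|d|\le K|\delta|$ and $s>r$. By (7),

$$2e\varepsilon\le K\min\{\delta^2,\ |\delta|^p s^{2-p}\}\,\frac{\varepsilon}{s}\le K\delta^2\rho^{2-p}\min\{1,\varepsilon/r\}.\qquad∎$$

**Lemma 3**

(i) $\|\delta^{k+1}-\delta^k\|^2\le E_k-E_{k+1}$. *In particular $E_k\le\Delta^2$.*

(ii) *If $f$ is potential, then for all $M\ge1$,*

$$\sum_{j=1}^M\|\delta^{k+j}-\delta^k\|^2\le\sum_{j=1}^M(E_k-E_{k+j}).$$

(iii) *If $f$ is potential and $x^*\in S(f,C)$, then $\|\delta^k\|\le\|z^0-x^*\|_A/(k+1)$.*

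Items (i) and (iii) are classical; see [14]. We include the proofs.

*Proof* (i) Use (6) at step $k$ with $y=z^{k+2}$ and at step $k+1$ with $y=z^{k+1}$. By A3, $\langle\delta^k,\delta^{k+1}\rangle\ge E_{k+1}$, which is the claim.

(ii) Taking $y=z^k$ in (6) gives $\tau(g(z^k)-g(z^{k+1}))\ge E_k$. Taking $y=z^{k+M+1}$ then gives

$$\sum_{j=1}^M\langle\delta^k,\delta^{k+j}\rangle\ge\tau\big(g(z^{k+1})-g(z^{k+M+1})\big)\ge\sum_{j=1}^ME_{k+j}.$$

Expanding the squares proves (ii).

(iii) For $j\le k$, the descent inequality just proved and (6) with $y=x^*$ give

$$(k-j)E_k\le\tau\big(g(z^{j+1})-g(x^*)\big)\le\tfrac12\big(\|z^j-x^*\|_A^2-\|z^{j+1}-x^*\|_A^2-E_k\big).$$

Sum over $j=0,\dots,k$. ∎

The next lemma is the main step. A nonnegative coordinate that moves quickly near zero must change its velocity, and Lemma 3 limits the total amount of such change. Inequality (10) is a discrete relative of the Lions–Villani estimate for square roots [18].

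**Lemma 4** *One has*

$$\sum_{k\ge0}\sum_i(\delta_i^k)^2(\rho_i^k)^{-2}\le K\Delta^2. \tag{10}$$

*If $f$ is potential, then for every $L\ge1$,*

$$\sum_{k\ge0}\ \sum_{i:\ \rho_i^k\le L}(\delta_i^k)^2\le48\,L\,\Delta^2. \tag{11}$$

*Proof* Put $r^j=r^0$ and $\delta^j=0$ for $j<0$. Let $\delta_i^k\ne0$, and let $M\ge2\rho_i^k$ be an integer, so that $r_i^{k+1}\le M|\delta_i^k|/2$. If $\delta_i^k<0$, then

$$\sum_{j=1}^M\delta_i^{k+j}=r_i^{k+M+1}-r_i^{k+1}\ge-M|\delta_i^k|/2.$$

If $\delta_i^k>0$, then

$$\sum_{j=1}^M\delta_i^{k-j}=r_i^k-r_i^{k-M}\le r_i^{k+1}\le M\delta_i^k/2.$$

So, for one choice of the sign,

$$|\delta_i^k|\le\frac2M\sum_{j=1}^M|\delta_i^{k\pm j}-\delta_i^k|. \tag{12}$$

To prove (10), fix $i$ and put $\beta_j=|\delta_i^j-\delta_i^{j-1}|$. Take $M=\lceil2\rho_i^k\rceil\le3\rho_i^k$ in (12). Then

$$|\delta_i^k|\le2(2M+1)\beta_k^*\le14\rho_i^k\beta_k^*.$$

By Lemma 1(ii), the left side of (10) is at most $K\sum_{j\in\mathbb Z}\|\delta^j-\delta^{j-1}\|^2$. The last sum is at most $2\Delta^2$ by Lemma 3(i).

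To prove (11), take $M=\lceil2L\rceil\le3L$. By (12) and the Cauchy–Schwarz inequality, the left side of (11) is at most

$$\frac8M\sum_{k\in\mathbb Z}\sum_{j=1}^M\|\delta^{k+j}-\delta^k\|^2 .$$

By Lemma 3(ii) and telescoping, the indices $k\ge0$ contribute at most $\sum_{j\le M}j\Delta^2\le M^2\Delta^2$ to the double sum. The indices $k<0$ contribute at most the same amount, since then $\delta^k=0$ and $\|\delta^{k+j}\|\le\Delta$. The total is at most $16M\Delta^2$. ∎

In what follows $\gamma=2$ refers to general monotone bifunctions and $\gamma=1$ to potential ones. We put

$$\sigma=\frac{\gamma+2-p}{2p}.$$

For $p=2$, which covers every kernel, $\sigma$ equals $1/2$ and $1/4$ respectively.

**Theorem 2** *Assume $(U_p)$.*

(i) *If $2\le p<\gamma+2$, then for all $k\ge1$,*

$$\|x^k-z^k\|_A\le\|x^0-z^0\|_A+Kk^\sigma\Delta .$$

(ii) *If $p\ge4$, or if $f$ is potential and $p>3$, then*

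$$\sup_k\|x^k-z^k\|_A\le\|x^0-z^0\|_A+K\Delta .$$

*Proof* (i) Let $\mathcal E=\max_{j\le k}\|\varepsilon^j\|$ and $N=k^{1/p}$. The sums below run over the pairs $(j,i)$ with $j<k$, and we omit the indices. We claim that

$$\sum_{\rho\le N}\delta^2\rho^{2-p}\le KN^{\gamma+2-p}\Delta^2,\qquad\sum_{\rho>N}\delta^2\rho^{2-2p}\le KN^{\gamma+2-2p}\Delta^2. \tag{13}$$

For $\gamma=2$ both follow from (10), since $2\le p<4$. For $\gamma=1$, group the terms according to $2^q\le\rho<2^{q+1}$. By (11), each group has $\sum\delta^2\le96\cdot2^q\Delta^2$. The resulting geometric series give (13), since $3-p>0>3-2p$.

Now sum (9). Bound the minimum by $1$ when $\rho\le N$, and by $|\varepsilon|/r=|\varepsilon|/(\rho|\delta|)$ when $\rho>N$. Since $\sum\varepsilon^2\le k\mathcal E^2$, the Cauchy–Schwarz inequality and (13) yield

$$\mathcal E^2\le\|\varepsilon^0\|^2+KN^{\gamma+2-p}\Delta^2+K\mathcal E\big(kN^{\gamma+2-2p}\big)^{1/2}\Delta .$$

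As $N^p=k$, this reads $\mathcal E^2\le\|\varepsilon^0\|^2+Kk^{2\sigma}\Delta^2+Kk^\sigma\Delta\,\mathcal E$. Solving for $\mathcal E$ proves (i).

(ii) By (9), it suffices to bound $\sum\delta^2\rho^{2-p}$, taken over all $j\ge0$, by $K\Delta^2$. For $p\ge4$ use (10). For potential $f$ and $p>3$, use (11) and the convergence of $\sum_q2^{q(3-p)}$. ∎

For convex minimization the estimate can be made uniform in time. It then also controls the distance between the solutions that the two methods select. Let $R$ be the distance from $x^0$ to $S(f,C)$ in the norm $\|\cdot\|_A$.

**Theorem 3** *Let $f$ be potential with $S(f,C)\ne\emptyset$, and assume $(U_p)$ with $2\le p<3$. Then, with $\gamma=1$,*

$$\sup_k\|x^k-z^k\|_A\le KR^\sigma\Delta^{1-\sigma}.$$

*In particular, every kernel satisfies the bound $KR^{1/4}\Delta^{3/4}$.*

*Proof* For $q=0,1,\dots$, apply Theorem 2(i) to the block of $2^q$ steps that starts at index $2^q-1$. By Lemma 3, the first Euclidean step of this block has length at most $\min\{\Delta,2^{-q}R\}$. Hence

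$$\sup_k\|\varepsilon^k\|\le K\sum_{q\ge0}2^{q\sigma}\min\{\Delta,2^{-q}R\}.$$

If $\Delta=0$ we are done. Otherwise $R/\Delta\ge1$. Split the series at $2^q=R/\Delta$ and use $0<\sigma<1$. ∎

We turn to variational inequalities. Each of them can be written with $f(x,y)=\langle F(x),y-x\rangle_A$.

**Theorem 4** *Let $f(x,y)=\langle F(x),y-x\rangle_A$ be monotone, with $F$ $\ell$-Lipschitz on $C$ for $\|\cdot\|_A$. For every kernel and every $k\ge1$,*

$$\|x^k-z^k\|_A\le K(1+k\tau\ell)\ln(1+k)\,\Delta ,$$

*where $K$ may also depend on $A$.*

*Proof* We first bound the total variation of the Euclidean steps; compare the estimates for polyhedral stop operators in [13]. Let $P$ be the $A$-orthogonal projection onto $C$, so that $z^{j+1}=P(z^j-\tau F(z^{j+1}))$. The map $P$ is continuous and piecewise affine. Its linear parts are $A$-orthogonal projectors onto subspaces $\{v:A_Iv=0\}$, where $A_I$ is a set of rows of $A$. Consequently $v^j=z^{j+1}-z^j$ satisfies

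$$v^{j+1}=M_j(v^j+\xi^j),\qquad\|\xi^j\|_A\le\tau\ell\Delta ,$$

where $M_j$ is a convex combination of these finitely many projectors.

Let $|v|_*$ be the supremum of the $A$-lengths of all paths that start at $v$ and are generated by these projectors. This is a seminorm, and $|v|_*\le K_0\|v\|_A$ by Lemma 1(iii). Each of the projectors $M$ satisfies $\|v-Mv\|_A+|Mv|_*\le|v|_*$, and by convexity so does $M_j$. Thus

$$\|v^{j+1}-v^j\|_A+|v^{j+1}|_*\le|v^j|_*+(K_0+1)\tau\ell\Delta .$$

Summing, we obtain

$$\sum_{j<k}\|\delta^{j+1}-\delta^j\|\le K(1+k\tau\ell)\Delta . \tag{14}$$

Let $\mathcal E=\max_{j\le k}\|\varepsilon^j\|$. We may assume $\mathcal E>\Delta$. Inequality (9) with $p=2$ gives

$$\mathcal E\le K\sum_i\sum_{j<k}\frac{(\delta_i^j)^2}{r_i^{j+1}+\mathcal E}.$$

Fix $i$ and put $\theta_j=\ln\big((r_i^j+\mathcal E)/(r_i^0+\mathcal E)\big)$. Since $|\delta_i^j|\le\mathcal E$, we have $|\theta_j|\le\ln(1+k)$ for $j\le k$. By the mean value theorem,

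$$\frac{(\delta_i^j)^2}{r_i^{j+1}+\mathcal E}\le2\delta_i^j(\theta_{j+1}-\theta_j).$$

Summation by parts bounds the inner sum by $2\ln(1+k)\big(|\delta_i^{k-1}|+\sum_{j<k}|\delta_i^{j+1}-\delta_i^j|\big)$. Sum over $i$ and use (14). ∎

Combining Theorems 2 and 3 with Lemma 1(i) identifies the continuous limit.

**Corollary 1** *Let $t=k\tau$ with $k\ge1$.*

(i) *For every kernel, $\|x^k-u(t)\|_A\le KG\,\tau^{1/2}t^{1/2}$.*

(ii) *If $f$ is potential, then $\|x^k-u(t)\|_A\le KG\,\tau^{3/4}t^{1/4}$ for every kernel. If also $S(f,C)\neq\emptyset$, this error is at most $KR^{1/4}(\tau G)^{3/4}+\tau G$ for all $k$.*

(iii) *If $f$ is potential and $(U_p)$ holds for some $p>3$, then $\|x^k-u(t)\|_A\le KG\tau$.*

## 4 Sharpness of the estimates

In this section $C=\mathbb R^n_+$, $A=-I$ and $b=0$, so that $s^k=x^k$ and $r^k=z^k$. Assuming $(L_p)$, fix $\eta\in(0,1/10]$ and $a>0$ such that $\omega(t)\ge a|t-1|^p$ for $|t-1|\le3\eta$. We use the orthogonal vectors

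$$w=(1,1,1,0),\quad o_1=(1,-\tfrac12,-\tfrac12,0),\quad o_2=(0,\tfrac{\sqrt3}2,-\tfrac{\sqrt3}2,0),\quad o_3=(0,0,0,1).$$

When $n=3$, the last coordinate and $o_3$ are deleted.

The perturbation $e^k$ is always nonnegative. An oscillation therefore produces a drift, which accumulates in any direction along which $f$ exerts no force.

**Lemma 5** *Assume $(L_p)$ and $n\in\{3,4\}$. Suppose that:*

(a) *$f(x,x+tw)=0$ whenever both points lie in $C$, and $\langle w,z^j\rangle$ does not depend on $j$;*

(b) *$|z_1^j-1|\le\eta$ for $j\le k$, and $\sum_{j<k}e_4^j\le\eta/8$ if $n=4$;*

(c) *the first $k$ steps contain $Q$ non-overlapping blocks of $N$ steps, on each of which $z_1^j$ takes two values differing by at least $\eta$.*

*Then $\|x^j-z^j\|\ge c\min\{1,QN^{1-p}\}$ for all $j\ge k$.*

*Proof* Taking $y=x^{j+1}\pm tw$ in (5), with $t$ small, gives $\langle w,d^j\rangle=\langle w,e^j\rangle$. Hence

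$$\Sigma_j:=\langle w,x^j-z^j\rangle=\sum_{q<j}(e_1^q+e_2^q+e_3^q)$$

is nondecreasing. Since $\Sigma_j\le\sqrt3\,\|x^j-z^j\|$, it suffices to bound $\Sigma_k$ from below. We may assume $\Sigma_k\le\eta/8$.

By (8), $\|\varepsilon^{j+1}\|\le\|\varepsilon^j\|+\|e^j\|$. So (b) gives $\|\varepsilon^j\|\le\eta/4$ for $j\le k$. For $j<k$ it follows that $x_1^j\le2$ and $|x_1^{j+1}/x_1^j-1|\le3\eta$, whence

$$e_1^j\ge\kappa a2^{1-p}|d_1^j|^p.$$

On each block $x_1^j$ varies by at least $\eta/2$. By Hölder's inequality, the sum of $|d_1^j|^p$ over a block is at least $(\eta/2)^pN^{1-p}$. Thus $\Sigma_k\ge cQN^{1-p}$. ∎

**Theorem 5** *Let $\gamma\in\{1,2\}$ and $2\le p<\gamma+2$, and assume $(L_p)$. For every $\lambda>0$ and every integer $k\ge4^p$, there are a solvable problem on $\mathbb R^4_+$ satisfying A1–A3 and a point $x^0$ such that*

$$0<\Delta\le\tau G,\qquad R\le3k\Delta,\qquad\|x^j-z^j\|\ge c\,k^\sigma\tau G\quad\text{for all }j\ge k .$$

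*For $\gamma=1$ the bifunction is potential, with $g$ polyhedral.*

*Proof* The iterates depend only on $\tau f$, so we may take $\tau=1$. The Euclidean sequence will be a helix whose axial speed decreases just fast enough to sustain the rotation.

*The helix.* Put

$$N=\lfloor k^{1/p}\rfloor,\qquad\alpha=\pi/N\le1,\qquad B=(k\alpha^{2+\gamma})^{1/2}.$$

Then $\alpha\le B\le Kk^{-\sigma}$. For $j\in\mathbb Z$ let

$$\zeta_j=\eta\big(\cos(j\alpha)\,o_1+\sin(j\alpha)\,o_2\big),\qquad\chi_j=\zeta_j-\zeta_{j-1}.$$

These vectors rotate uniformly in a plane, and $\|\zeta_j\|\le1$. Therefore $\|\chi_j\|$ is a constant not exceeding $\alpha$, and for $i>j$,

$$\|\chi_i-\chi_j\|^2\le2\alpha\cdot\alpha^2(i-j), \tag{15}$$

$$\langle\chi_i-\chi_j,\zeta_i-\zeta_j\rangle=(1-\cos\alpha)\|\zeta_i-\zeta_j\|^2\le\tfrac12\alpha^4(i-j)^2. \tag{16}$$

For $0\le j\le k$ put $\beta_j=B(2-j/k)$ and $v_j=\chi_j+\beta_jo_3$. Then

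$$v_j\perp w,\qquad B\le\|v_j\|\le3B,\qquad\langle v_i,v_j\rangle\ge B^2-\alpha^2\ge0.$$

With $H>0$ to be chosen later, define $z^0=w+\zeta_0+Ho_3$, and $z^j=z^{j-1}+v_j$ for $1\le j\le k$. All these points lie in $\operatorname{int}C$. We now construct $f$ such that

$$f(x,x+tw)=0,\qquad-v_j\in T(z^j)\ \ (0\le j\le k),\qquad0\in T(z^k). \tag{17}$$

*The case $\gamma=2$.* For $i>j$, (16) gives

$$\langle v_i-v_j,z^i-z^j\rangle\le\tfrac12\alpha^4(i-j)^2-B^2(i-j)^2/k\le0 .$$

Also $\langle v_j,z^k-z^j\rangle\ge0$. Let $\Pi$ be the orthogonal projector onto $w^\perp$. The pairs $(\Pi z^j,-v_j)$ and $(\Pi z^k,0)$ then form a monotone set in $w^\perp$. Extend it to an operator $T_0$ on $w^\perp$ by Lemma 1(iv), and put

$$f(x,y)=\max_{\xi\in T_0(\Pi x)}\langle\xi,y-x\rangle .$$

Since $T_0$ is monotone, with closed graph and bounded range, $f$ satisfies A1–A3. Property (17) holds by construction.

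*The case $\gamma=1$.* For $q>j$, (15) gives

$$\langle v_q,v_j-v_q\rangle=-\tfrac12\|\chi_j-\chi_q\|^2+\beta_q(\beta_j-\beta_q)\ge(q-j)\big(-\alpha^3+B^2/k\big)=0 .$$

In particular $\|v_j\|$ is nonincreasing. Put $g_j=\sum_{q=j+1}^k\|v_q\|^2$ and

$$g(x)=\max\Big\{0,\ \max_{0\le j\le k}\big(g_j-\langle v_j,x-z^j\rangle\big)\Big\}.$$

We have

$$g_i-g_j+\langle v_j,z^i-z^j\rangle=\begin{cases}\sum_{q=j+1}^i\langle v_q,v_j-v_q\rangle,& i>j,\\[2pt] \sum_{q=i+1}^j\langle v_q,v_q-v_j\rangle,& i<j,\end{cases}$$

and both sums are nonnegative. Hence $g(z^j)=g_j$, $-v_j\in\partial g(z^j)$ and $g(z^k)=0=\min g$. So $f(x,y)=g(y)-g(x)$ satisfies (17).

*The lower bound.* By (17), the points $z^0,\dots,z^k,z^k,\dots$ are the iterates of (2), and $z^k$ solves (1). Moreover,

$$B\le\Delta\le G\le3B,\qquad R\le3kB.$$

Start (3) at $x^0=z^0$. Theorem 2 bounds $\|\varepsilon^j\|$ for $j\le k$ independently of $H$. So $d_4^j$ stays bounded and $x_4^{j+1}\to\infty$ as $H\to\infty$. By (7) we can fix $H$ so large that $\sum_{j<k}e_4^j\le\eta/8$.

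Since $z_1^j=1+\eta\cos(j\pi/N)$, Lemma 5 applies with $Q=\lfloor k/N\rfloor\ge N^{p-1}/2$. It gives $\|x^j-z^j\|\ge c$ for $j\ge k$. Finally, $k^\sigma G\le3k^\sigma B\le K$. ∎

*Remark 2* For kernels satisfying both $(U_p)$ and $(L_p)$, the exponent $\sigma$ in Theorems 2(i) and 3 is therefore optimal. For $\gamma=1$ and $p=2$, Lemma 1(i) gives, for large $k$,

$$\|x^k-u(k\tau)\|\ge(ck^{1/4}-1)\tau G\ge \tfrac c2\,G\,\tau^{3/4}(k\tau)^{1/4}.$$

So the order $3/4$ in Corollary 1(ii) is optimal under $(L_2)$. The value of $G$ can be prescribed, because both methods on the orthant commute with the rescaling $f\mapsto\theta^2f(\cdot/\theta,\cdot/\theta)$, $x^0\mapsto\theta x^0$.

The last theorem shows that the logarithm in Theorem 4 is needed. It also shows that, for a fixed monotone problem, the two methods may select solutions that remain apart as the step tends to zero.

**Theorem 6** *Assume $(L_2)$.*

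(i) *For $C=\mathbb R_+$, $f(x,y)=(y-x)/\tau$ and $x^0=k$, one has $\Delta=1$, and $x^k-z^k\ge c\ln k$ for large $k$.*

(ii) *There are a skew-symmetric matrix $J$ and a point $x^0\in\operatorname{int}\mathbb R^3_+$ such that, for $f(x,y)=\langle Jx,y-x\rangle$ and all sufficiently small $\tau$,*

$$\liminf_{j\to\infty}\|x^j-z^j\|\ge c .$$

*Proof* (i) Here $z^j=k-j$ for $j\le k$. Also $d^j=-1+e^j$, and $d^j<0$ because $\varphi'(x^{j+1}/x^j)<0$. Hence $x^k=\sum_{j<k}e^j$ and $k-j\le x^j\le k-j+x^k$.

Let $L=\lceil1/\eta\rceil$ and $j\le k-L$. Then (7) gives $e^j\le1/2$, so $1/2\le|d^j|\le1$. By $(L_2)$, $e^j\ge\kappa a/(4x^j)$. Therefore

$$x^k\ge c\sum_{q=L}^k\frac1{q+x^k}\ge c\ln\frac{k+x^k}{L+x^k}.$$

Either $x^k\ge\sqrt k$, or the right side is at least $c\ln\big(k/(L+\sqrt k)\big)$. Both cases give the claim.

(ii) Define $Jw=0$, $Jo_1=-o_2$ and $Jo_2=o_1$, which is a multiple of the rock–paper–scissors matrix. Take $x^0=w+\eta o_1$. With $\alpha=\arctan\tau$,

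$$z^j=w+\eta(1+\tau^2)^{-j/2}\big(\cos(j\alpha)\,o_1+\sin(j\alpha)\,o_2\big).$$

Let $k=\lfloor\tau^{-2}\rfloor$ and $N=\lceil2\pi/\alpha\rceil$. For $j\le k$ the damping factor exceeds $0.6$. For small $\tau$, every block of $N$ steps contains indices with $\cos(j\alpha)\ge0.9$ and with $\cos(j\alpha)\le-0.9$. So Lemma 5 applies with $Q=\lfloor k/N\rfloor$, and $Q/N\to1/(4\pi^2)$ as $\tau\to0$. ∎

**Corollary 2** *Let $h$ be of class $C^5$ near $1$. The following are equivalent.*

(i) $h'''(1)=0$.

(ii) *There is $K$ such that $\sup_k\|x^k-z^k\|_A\le K\Delta$ for all problems satisfying A1–A3, all $x^0$ and all $\lambda$.*

(iii) *For every such problem and every $x^0$, $\sup_k\|x^k-z^k\|_A\to0$ as $\lambda\to\infty$.*

*Proof* By (4), $\omega(1)=\omega'(1)=0$, and $\omega''(1)=-h'''(1)$. If $\omega''(1)=0$, then $\omega\ge0$ forces $\omega'''(1)=0$. So $(U_4)$ holds, and Theorem 2(ii) gives (ii). Next, (ii) implies (iii) because $\Delta\le\tau G$. Finally, if $h'''(1)\neq0$, then $(L_2)$ holds, and Theorem 6(ii) contradicts (iii). ∎

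## 5 Conclusions

For monotone equilibrium problems on a polyhedron and a constant parameter, we determined how far the $\varphi$-divergence method can move from the Euclidean one. The answer is governed by the contact of the kernel with a quadratic at $t=1$. The logarithmic and entropic kernels lose a quarter of an order on convex minimization, and on monotone problems they can change the selected solution even as the step vanishes. A smooth kernel with $h'''(1)=0$ keeps the iterates interior and avoids both effects.

We have not treated variable parameters or the nonmonotone bifunctions admitted in [21]. In the borderline case of potential problems with $p=3$, Theorem 2 gives growth $O(k^\epsilon)$ for every $\epsilon>0$, and we have not decided whether the distance is bounded.
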